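# Minimax-Optimal Adaptive Rates for Quantized Variational Inequalities via Multiscale Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2025) introduced Quantized Optimistic Dual Averaging (QODA), an adaptive solver for distributed monotone variational inequalities. Its $O(1/T)$ rate under relative noise requires co-coercivity or almost surely bounded feedback. We give a single-call method that needs neither and matches the best tuned method up to an absolute constant. With $K$ nodes, quantization variance $\varepsilon_Q$, absolute noise $\sigma$ and relative noise $\sigma_R$, its expected gap after $T$ rounds is

$$
O\left(\Big(1+\frac{\sigma_R+\varepsilon_Q+\sigma_R\varepsilon_Q}{K}\Big)\frac{LD^2}{T}+\frac{\sqrt{1+\varepsilon_Q}\,\sigma D}{\sqrt{KT}}\right).
$$

Its only parameter is the radius $D$ of the test domain, and we show that this input is necessary. The same method adapts to Hölder continuous operators and to absolute noise of infinite variance. It learns one optimistic weight for each dyadic block of past feedback, which gives monotone operators a self-bounding inequality usually derived from co-coercivity.

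## 1 Introduction

Distributed training spends much of its time exchanging vectors, and unbiased quantization is a standard way to shorten them (Alistarh et al., 2017). For games and adversarial training, the underlying problem is a variational inequality (VI). Ramezani-Kebrya et al. (2023) combined quantization with an adaptive extragradient method for VIs. Nguyen et al. (2025) then proposed QODA, which quantizes layer by layer and makes one oracle call and one broadcast per node in each round.

Quantization error grows with the vector being sent, so it acts as *relative* noise. This is difficult for monotone operators: in a bilinear game, noise pushes the iterates outward and the operator supplies no inward force. The algorithm must create that force by looking ahead. How far it should look depends on the Lipschitz constant, and how much feedback it should average depends on the noise.

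We show that both choices can be made online, at the cost of only an absolute constant in the rate.

### 1.1 Summary of Contributions

Throughout, let

$$
\kappa=1+\frac{\sigma_R+\varepsilon_Q+\sigma_R\varepsilon_Q}{K}.
$$

- **Optimal Adaptive Rate:** Multiscale QODA attains the bound in the abstract without knowing $L,\sigma,\sigma_R,\varepsilon_Q$ or $T$ (Theorem 5.1). This one guarantee covers the settings of Theorems 5.5, 5.7 and 6.2 of Nguyen et al. (2025). It has no logarithmic factor and assumes neither co-coercivity nor bounded feedback.
- **Universality:** The same theorem covers $\nu$-Hölder operators and absolute noise with only a $p$-th moment, with $\nu$ and $p$ unknown. Local averaging removes quantization from the statistical term (Corollary 5.4).
- **Lower Bounds:** For Lipschitz operators and finite variance, no method based on the broadcast messages has a better worst-case rate, even if it knows every parameter (Theorem 5.5). Without a radius, the rate cannot be attained adaptively (Proposition 5.6).

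### 1.2 Related Works

*Adaptive methods.* Antonakopoulos et al. (2021) adapt to absolute and relative noise under co-coercivity and bounded feedback. Hsieh et al. (2022) remove co-coercivity by using two learning rates. Their adaptive method still assumes bounded feedback, and even their tuned update step is of order $1/(L\kappa^2)$ for large $\kappa$. Luo and O'Neill (2025) remove boundedness, obtaining $O(1/T)$ under relative noise and $\tilde O(1/\sqrt T)$ under mixed noise. Thus the order $1/T$ alone is not new. Chakraborty et al. (2026) give logarithm-free universal rates for Hölder operators on compact domains under bounded variance.

*Tuned methods.* Novoselov et al. (2026) obtain the linear dependence on relative noise with batched extragradient, using known problem parameters, and they prove lower bounds. To our knowledge, no earlier adaptive method matches their common-query rate. Doing so is our main contribution.

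| Method | Noise | Further requirement | Gap |
|---|---|---|---|
| QODA, Thm. 5.5 | absolute | see Remark 5.7 | $O(1/\sqrt{KT})$ |
| QODA, Thms. 5.7, 6.2 | relative | co-coercivity or bounded feedback | $O(1/T)$ |
| Luo and O'Neill | mixed / relative | | $\tilde O(1/\sqrt T)$ / $O(1/T)$ |
| Chakraborty et al. | absolute | compact domain | optimal given its diameter |
| Novoselov et al. | mixed | knows $L$, noise levels, $D$ | optimal for common queries |
| **This paper** | mixed | knows $D$ | optimal for common queries |

*Techniques.* Adding learned multiples of hint vectors to an online learner is due to Cutkosky (2019) and Bhaskara et al. (2020). Keeping feedback uncorrelated with chosen features is the principle of defensive forecasting (Vovk et al., 2005), and Zhang et al. (2023) use dyadic features for dynamic regret. Our final step follows the self-bounding analysis of AdaGrad (Levy et al., 2018). Liu (2025) observed that AdaGrad-type bounds also cover heavy tails. The new ingredients are the normalized features of Section 4 and the bound on the sum of squared operator norms in Lemma A.3.

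**Paper organization:** Sections 2 and 3 set up the problem and the quantization model. Section 4 describes the algorithm, and Section 5 states the guarantees. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2 Preliminaries

### 2.1 Common Notations

Vector norms are Euclidean. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The closed ball with center $x$ and radius $D$ is $\mathbb B(x,D)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. All maps are measurable.

### 2.2 Variational Inequalities

Given $A:\mathbb R^d\to\mathbb R^d$, we seek $x^\star$ with $\langle A(x^\star),x-x^\star\rangle\ge0$ for all $x\in\mathbb R^d$. Equivalently, $A(x^\star)=0$. Accuracy on a compact test domain $\mathcal X$ is measured by

$$
\operatorname{Gap}_{\mathcal X}(\hat x)=\sup_{x\in\mathcal X}\langle A(x),\hat x-x\rangle .
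$$

**Assumption 2.1 (Monotonicity).** $\langle A(x)-A(y),x-y\rangle\ge0$ for all $x,y$.

**Assumption 2.2 (Solution Existence).** There is a solution $x^\star\in\mathcal X\subseteq\mathbb B(X_0,D)$, where $X_0$ is the initial point and $D>0$.

**Assumption 2.3 (Continuity).** For some $L>0$ and $\nu\in[0,1]$, $\|A(x)-A(y)\|\le L\|x-y\|^\nu$ for all $x\ne y$.

The Lipschitz case is $\nu=1$. By Assumption 2.2, the gap is nonnegative everywhere.

### 2.3 Noise Models

In round $n$, all $K$ nodes query a point $X^{(n)}$ determined by the past. Node $k$ obtains a vector $V_k^{(n)}$.

**Assumption 2.4 (Mixed Noise).** We have

$$
V_k^{(n)}=A(X^{(n)})+U^{\rm rel}_{k,n}+U^{\rm abs}_{k,n}.
$$

Conditionally on the past, the pairs $(U^{\rm rel}_{k,n},U^{\rm abs}_{k,n})$ are centered and independent across nodes, and for some $p\in(1,2]$,

$$
\mathbb E\|U^{\rm rel}_{k,n}\|^2\le\sigma_R\|A(X^{(n)})\|^2,\qquad \mathbb E\|U^{\rm abs}_{k,n}\|^p\le\sigma^p .
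$$

For $p=2$, this includes both noise models of Nguyen et al. (2025). It also includes any centered noise $U$ with $\mathbb E\|U\|^2\le\sigma_R\|A(x)\|^2+\sigma^2$: split $U$ in proportion to the two terms on the right.

## 3 Layer-wise Quantization

In the scheme of Nguyen et al. (2025), each type of layer has its own sequence of levels, and the sequences may change during training. Each normalized coordinate is rounded at random to a neighboring level without bias. Their Theorem 5.1 bounds the resulting variance by an explicit multiple $\varepsilon_Q$ of the squared norm. We use only this property.

**Assumption 3.1 (Unbiased Quantization).** Node $k$ broadcasts $\hat V_k^{(n)}$. Conditionally on the past and on $V_1^{(n)},\dots,V_K^{(n)}$, these messages are independent, with

$$
\mathbb E\hat V_k^{(n)}=V_k^{(n)},\qquad \mathbb E\|\hat V_k^{(n)}-V_k^{(n)}\|^2\le\varepsilon_Q\|V_k^{(n)}\|^2 .
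$$

Every node forms the average $g^{(n)}=\frac1K\sum_k\hat V_k^{(n)}$. Our analysis relates the two quantities

$$
\mathcal V=\mathbb E\Big(\sum_{n=1}^T\|g^{(n)}\|^2\Big)^{1/2},\qquad \Lambda=\mathbb E\sum_{n=1}^T\|A(X^{(n)})\|^2 .
$$

The noise and quantization parameters enter only through the next lemma, proved in Appendix A.4.

**Lemma 3.2 (Size of the Feedback).** Under Assumptions 2.4 and 3.1,

$$
\mathcal V\le\sqrt{3\kappa\Lambda}+\sqrt{6(1+\varepsilon_Q)}\;\frac{\sigma(KT)^{1/p}}{K}.
$$

## 4 Multiscale Quantized Optimistic Dual Averaging

The method runs in epochs. Each epoch starts at $X_0$ and has a threshold $h$. Within an epoch, we count time from zero and write $X_t,g_t$ for the queries and the averaged feedback.

**Dyadic features:** The binary expansion of $t$ partitions $\{0,\dots,t-1\}$ into blocks. If bit $j$ of $t$ equals one, let $I_{t,j}$ consist of the $2^j$ consecutive integers starting at $2^{j+1}\lfloor t/2^{j+1}\rfloor$. Otherwise, let $I_{t,j}$ be empty. For example, $t=6$ gives $I_{6,2}=\{0,1,2,3\}$ and $I_{6,1}=\{4,5\}$. With $F_{t,-1}=0$, define for $j\ge0$

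$$
S_{t,j}=\sum_{i\in I_{t,j}}g_i,\qquad
F_{t,j}=\frac1{h^2}\sum_{l=0}^j\|S_{t,l}\|^2,\qquad
\phi_{t,j}=\frac{S_{t,j}}{h\sqrt{(1+F_{t,j-1})(1+F_{t,j})}}. \tag{1}
$$

**Updates:** Put $r=8D$ and

$$
Y_t=\sum_{i<t}g_i,\qquad W_{t,j}=\sum_{i<t}\langle g_i,\phi_{i,j}\rangle,\qquad
X_t=X_0-\frac rh\Big(Y_t+\sum_{j\ge0}W_{t,j}\phi_{t,j}\Big). \tag{2}
$$

The term $Y_t$ is ordinary dual averaging. The remaining sum is an optimistic step with learned weights. The epoch ends when

$$
\Psi_t=\Big(\|Y_t\|^2+\sum_jW_{t,j}^2+\sum_{i<t}\|g_i\|^2\Big)^{1/2}
$$

exceeds $h$. When $h=0$, we set $\phi_{t,j}=0$ and $X_t=X_0$.

> **Algorithm 1: Multiscale QODA**
>
> **Input:** $X_0$ and $D$. Set $h=0$ and $t=0$.
>
> For $n=1,2,\dots$, each node does the following.
>
> 1. Compute $X^{(n)}=X_t$ from (1) and (2).
> 2. Call the oracle at $X^{(n)}$, then quantize, encode and broadcast the answer.
> 3. Decode and average the $K$ messages to obtain $g_t=g^{(n)}$. Increase $t$ by one.
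> 4. If $\Psi_t>h$, set $h\leftarrow2\Psi_t$, clear all sums, and set $t\leftarrow0$.
>
> **Output after any $T$ rounds:** $\bar X_T=\frac1T\sum_{n=1}^TX^{(n)}$.

The block sums merge like the digits of a binary counter. Memory and additional work per round are therefore $O(d\log(2T))$. The message format is that of QODA, so its coding protocols apply unchanged.

**Remark 4.1.** The weight $W_{t,j}$ measures the correlation of the feedback at lag about $2^j$. Monotonicity prevents these weights from becoming large. On the other hand, over a lag on which the operator changes little, a large operator value produces a large correlation. Comparing these two facts bounds $\Lambda$. The relevant lag is chosen only in the proof. Tracking all lags costs no logarithm because $\sum_j\|\phi_{t,j}\|^2\le1$.

## 5 Theoretical Guarantees

### 5.1 Joint Communication and Convergence Bounds

**Theorem 5.1 (Algorithm 1 under Mixed Noise).** Under Assumptions 2.1–2.4 and 3.1, for every $T\ge1$,

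$$
\mathbb E\operatorname{Gap}_{\mathcal X}(\bar X_T)\le C\left[LD^{1+\nu}\Big(\frac\kappa T\Big)^{\frac{1+\nu}2}+\frac{\sqrt{1+\varepsilon_Q}\,\sigma D}{(KT)^{1-1/p}}\right].
$$

Also, $\operatorname{Gap}_{\mathcal X}(\bar X_T)\le26LD^{1+\nu}$ on every run. In particular, for $\nu=1$ and $p=2$,

$$
\mathbb E\operatorname{Gap}_{\mathcal X}(\bar X_T)\le C\min\left\{LD^2,\ \frac{\kappa LD^2}T+\frac{\sqrt{1+\varepsilon_Q}\,\sigma D}{\sqrt{KT}}\right\}. \tag{3}
$$

The proof, in Appendix A.5, combines Lemma 3.2 with the following result, which needs no variance assumption.

**Proposition 5.2 (Self-Bounding without Co-coercivity).** Let Assumptions 2.1 and 2.2 hold. Suppose each $g^{(n)}$ is integrable with conditional mean $A(X^{(n)})$. Suppose also that, for some $H>0$ and $\varrho\in[0,D]$,

$$
\|A(x)-A(y)\|\le H\max\{\|x-y\|,\varrho\}\quad\text{for all }x,y. \tag{4}
$$

Then Algorithm 1 satisfies

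$$
T\,\mathbb E\operatorname{Gap}_{\mathcal X}(\bar X_T)\le CD\,\mathcal V,\qquad
\Lambda\le CHD\,\mathcal V+16H^2\varrho^2T .
$$

**Remark 5.3.** For a fixed quantization variance, the absolute-noise bound stated for QODA is

$$
O\left(\frac{\big((LD+\|A(X_0)\|+\sigma)\sqrt{\varepsilon_Q}+\sigma\big)L^2D^2}{\sqrt{KT}}\right).
$$

In (3), the coefficient of $T^{-1/2}$ is independent of the operator and linear in $D$. Under relative noise, the QODA bound without co-coercivity is $O((\sigma_R+\varepsilon_Q+\sigma_R\varepsilon_Q)D^4/T)$ and assumes bounded feedback. Bound (3) removes that assumption, replaces $D^4$ by $D^2$, and divides the noise contribution by $K$.

Nguyen et al. also allow time averages of the quantization variance. If its schedule is known, Algorithm 1 can use only the better half of the rounds. Then $\varepsilon_Q$ and $\sqrt{\varepsilon_Q}$ are at most twice their respective averages.

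Nodes can further improve the statistical term by averaging before they quantize. We borrow the combination of local batches and repeated compression from Tyurin et al. (2024).

**Corollary 5.4 (Local Averaging).** Let $b=\lceil1+\varepsilon_Q\rceil\le T$. Run Algorithm 1 for $\lfloor T/b\rfloor$ steps, with each node averaging $b$ independent oracle answers and broadcasting $b$ independent quantizations of that average. Each node uses at most $T$ calls and $T$ messages. Under the assumptions of Theorem 5.1, the expected gap is at most

$$
C\left[LD^{1+\nu}\Big(\frac{1+\varepsilon_Q+\sigma_R/K}{T}\Big)^{\frac{1+\nu}2}+\frac{\sigma D}{(KT)^{1-1/p}}\right].
$$

### 5.2 Lower Bounds

Call a method *message-based* if each node broadcasts the quantization of one oracle answer per round, and all queries and the output depend only on earlier messages and internal randomness. The nodes may query different points. QODA and Algorithm 1 are message-based, while the variant in Corollary 5.4 is not.

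The next theorem adapts the erasure argument of Arjevani et al. (2023) and Novoselov et al. (2026) to this model. In this subsection $X_0=0$.

**Theorem 5.5 (Optimality).** Fix $L,D>0$, $\sigma,\sigma_R,\varepsilon_Q\ge0$ and $K,T\ge1$. There are a dimension and a quantizer satisfying Assumption 3.1 with the following property. Every message-based method has an instance of Assumptions 2.1–2.4, with $\nu=1$, $p=2$ and $\mathcal X=\mathbb B(0,D)$, on which its output $\hat X$ satisfies

$$
\mathbb E\operatorname{Gap}_{\mathcal X}(\hat X)\ge c\min\left\{LD^2,\ \frac{\kappa LD^2}T+\frac{\sqrt{1+\varepsilon_Q}\,\sigma D}{\sqrt{KT}}\right\}.
$$

The operator can be chosen $1/L$-co-coercive, that is, $\langle A(x)-A(y),x-y\rangle\ge\|A(x)-A(y)\|^2/L$.

Algorithm 1 takes a radius as input, whereas QODA does not. A rare-event argument, of the kind used for minimization by Attia and Koren (2024), Carmon and Hinder (2024) and Khaled and Jin (2024), shows that this is necessary.

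**Proposition 5.6 (A Radius Is Needed).** Let $d=K=1$ and $\varepsilon_Q=0$, and consider methods that are given only $T$. There is no such method and finite function $f$ for which, for all $T$, all $D$, and all $1$-co-coercive operators with $|A(0)|\le1$ and a zero in $(-D,D)$,

$$
\mathbb E\operatorname{Gap}_{[-D,D]}(\hat X)\le
\begin{cases}
f(D)/T&\text{for the exact oracle},\\
f(D)/\sqrt T&\text{for every unbiased oracle of variance at most }8.
\end{cases}
$$

**Remark 5.7.** These lower bounds qualify two statements of Nguyen et al. (2025). The bound displayed in their Theorem 5.7 tends to zero as $K\to\infty$, but our Theorem 5.5 shows that a term $LD^2/T$ must remain. Also, their Theorems 5.5 and 5.7 use the same radius-free learning rate. By Proposition 5.6, they cannot both hold with constants depending only on the problem parameters. Their proof bounds the distance between consecutive queries by $D$, which requires a further assumption on the iterates.

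## 6 Conclusion and Future Directions

Given a radius, one single-call method attains the minimax gap for quantized monotone Lipschitz VIs without knowing the smoothness or the noise. The absolute constant from our proof is large, and we have not tested the method empirically. Our lower bound concerns $\nu=1$, $p=2$ and the worst quantizer of a given variance. It remains to determine the best rate for a specific layer-wise quantizer and a fixed number of bits.

## Appendix A Analysis in the General Setting

In Sections A.1–A.3, we assume the hypotheses of Proposition 5.2 and fix one epoch. Expectations are conditional on the history at its start. We write $\mathbb E_t$ for expectation given the history before the feedback $g_t$.

Let $\tau\ge1$ be the number of rounds in the epoch, cut off at the overall horizon $T$. Put

$$
\chi_t=\mathbf 1\{t<\tau\},\quad A_t=A(X_t),\quad Z_t=(Y_t,W_t),\quad B_t=\sum_{i<t}\|g_i\|^2,\quad \Psi=\Psi_\tau .
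$$

The indicator $\chi_t$ is known before $g_t$ is drawn. Expressions multiplied by $\chi_t$ are zero when $t\ge\tau$.

For $h>0$, definition (1) gives

$$
\|\phi_{t,j}\|^2=\frac1{1+F_{t,j-1}}-\frac1{1+F_{t,j}}. \tag{5}
$$

Hence the map $\Phi_tw=\sum_jw_j\phi_{t,j}$ has $\|\Phi_t\|_F\le1$, and $M_t(y,w)=y+\Phi_tw$ has $\|M_t\|\le\sqrt2$. The updates become

$$
Z_{t+1}=Z_t+M_t^\top g_t,\qquad X_t=X_0-\frac rhM_tZ_t . \tag{6}
$$

Set $G=2Hr$. For every $t<\tau$, including when $h=0$,

$$
\|Z_t\|\le h,\qquad B_t\le h^2,\qquad \|X_t-X_0\|\le\sqrt2\,r,\qquad \|A_t\|\le H(\sqrt2\,r+D)\le G. \tag{7}
$$

### A.1 Template Inequality

**Lemma A.1.** On every run,

$$
\sum_{t<\tau}\langle g_t,X_t-X_0\rangle\le r\Big(3\sqrt{B_\tau}-\frac\Psi2+\frac h8\Big).
$$

*Proof.* If $h=0$, the left side is zero and $\Psi=\sqrt{2B_\tau}$, so the claim holds. Let $h>0$ and $z=\|Z_{\tau-1}\|$. By (6) and (7),

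$$
\sum_{t<\tau-1}\langle g_t,X_t-X_0\rangle
=\frac r{2h}\Big(\sum_{t<\tau-1}\|M_t^\top g_t\|^2-z^2\Big)
\le r\sqrt{B_{\tau-1}}-\frac{rz^2}{2h}.
$$

The last round contributes at most $\sqrt2\,r\|g_{\tau-1}\|$. By Cauchy–Schwarz, the full sum is at most $r(\sqrt{3B_\tau}-z^2/(2h))$. Finally,

$$
\frac{z^2}{2h}\ge\frac z2-\frac h8,\qquad z\ge\Psi-(1+\sqrt2)\sqrt{B_\tau},\qquad \sqrt3+\frac{1+\sqrt2}2\le3. \qquad\blacksquare
$$

### A.2 Useful Lemmas

Only the last feedback vector of an epoch can have norm larger than $h$. Following the idea of Davis (1970), we separate that jump. Define

$$
g_t'=g_t\mathbf 1\{\|g_t\|\le h\},\qquad \xi_t=g_t'-\mathbb E_tg_t',\qquad \beta_t=\mathbb E_t(g_t-g_t').
$$

Then $g_t'=A_t+\xi_t-\beta_t$, and the $\chi_t\xi_t$ are bounded martingale differences.

**Lemma A.2.** We have

$$
\mathbb E\sum_{t<\tau}\|\xi_t\|^2\le2h^2,\qquad
\mathbb E\sum_{t<\tau}\|\beta_t\|\le\mathbb E\Psi,\qquad
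\mathbb E\Big\|\sum_{t<\tau}A_t\Big\|\le4h+\mathbb E\Psi .
$$

*Proof.* On every run,

$$
\sum_{t<\tau}\|g_t'\|^2\le B_{\tau-1}+h^2\le2h^2,\qquad
\sum_{t<\tau}\|g_t-g_t'\|\le\|g_{\tau-1}\|\le\Psi .
$$

The first two claims follow from $\mathbb E_t\|\xi_t\|^2\le\mathbb E_t\|g_t'\|^2$ and Jensen's inequality. For the third, sum $A_t=g_t'-\xi_t+\beta_t$. We have $\|\sum_{t<\tau}g_t'\|\le\|Y_{\tau-1}\|+h\le2h$, and orthogonality of martingale differences gives $\mathbb E\|\sum_{t<\tau}\xi_t\|\le\sqrt2\,h$. ∎

### A.3 Bound on Sum of Squared Norms

**Lemma A.3.** With $\delta=H\varrho$,

$$
\mathbb E\sum_{t<\tau}\|A_t\|^2\le10^4\,G\,(h+\mathbb E\Psi)+16\delta^2\,\mathbb E\tau .
$$

*Proof.* Denote the left side by $\Lambda_0$. Suppose first that $h<30G$. Using unbiasedness and separating the last round,

$$
\Lambda_0=\mathbb E\sum_{t<\tau}\langle A_t,g_t\rangle\le\frac{\Lambda_0}2+\frac{h^2}2+G\,\mathbb E\Psi .
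$$

Thus $\Lambda_0\le30Gh+2G\,\mathbb E\Psi$, as required.

Now let $h\ge30G$. Choose an integer $q\ge0$ such that $m=2^q$ satisfies

$$
\frac1{60}<\theta:=\frac{mG}h\le\frac1{30}.
$$

Partition time into windows $J=\{s,\dots,s+2m-1\}$, where $s$ is a multiple of $2m$. Fix a window, with first half $J^-$ and second half $J^+$. Define

$$
\lambda^\pm=\mathbb E\sum_{t\in J^\pm}\chi_t\|A_t\|^2,\qquad \lambda=\lambda^-+\lambda^+,\qquad
\mu=\mathbb E\sum_{t\in J}\chi_t\big(\|\xi_t\|^2+h\|\beta_t\|\big),
$$

$$
w=\mathbb E\sum_{t\in J}\chi_t\langle A_t,\phi_{t,q}\rangle,\qquad
u=\mathbb E\sum_{t\in J}\chi_t,\qquad
\pi=\mathbb P(s<\tau<s+2m),
$$

and put $\mathcal E=4m\lambda+12\mu$.

**Step 1: Partial sums in the window.** Write $[v]=\min\{\|v\|,3h\}$. This function is subadditive and satisfies $[v]^2\le3h\|v\|$. Fix $t\in J$. For $s\le i<t$, let $P_i$ be linear maps into a common Euclidean space, with $\|P_i\|\le1$ and $P_i$ known before $g_i$ is drawn.

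On $\{t<\tau\}$, we have $g_i-A_i=\xi_i-\beta_i$ for all $i<t$. Therefore

$$
\chi_t\Big[\sum_{i=s}^{t-1}P_i(g_i-A_i)\Big]^2
\le2\Big\|\sum_{i=s}^{t-1}\chi_iP_i\xi_i\Big\|^2+6h\sum_{i=s}^{t-1}\chi_i\|\beta_i\| .
$$

Martingale orthogonality gives the first inequality below. The second follows from it and from $\mathbb E\chi_t\|\sum_iP_iA_i\|^2\le2m\lambda$:

$$
\mathbb E\chi_t\Big[\sum_{i=s}^{t-1}P_i(g_i-A_i)\Big]^2\le6\mu,\qquad
\mathbb E\chi_t\Big[\sum_{i=s}^{t-1}P_ig_i\Big]^2\le\mathcal E. \tag{8}
$$

We use the second inequality twice.

- Take $P_i=M_i^\top/\sqrt2$. The sum is $(Z_t-Z_s)/\sqrt2$, whose norm is at most $3h$ on $\{t<\tau\}$.
- The blocks $I_{t,0},\dots,I_{t,q}$ partition $\{s,\dots,t-1\}$. For $i\in I_{t,j}$, let $P_i$ insert a vector into component $j$ of $(\mathbb R^d)^{q+1}$. The sum is $(S_{t,0},\dots,S_{t,q})$, whose squared norm is $h^2F_{t,q}$.

These choices give

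$$
\mathbb E\chi_t\|Z_t-Z_s\|^2\le2\mathcal E,\qquad
h^2\,\mathbb E\chi_t\min\{F_{t,q},1\}\le\mathcal E. \tag{9}
$$

**Step 2: The operator changes little.** Let $t\in J$ with $t<\tau$, and write $F=F_{t,q}$.

For $j\le q$, we have $\phi_{s,j}=0$, and (5) gives $\sum_{j\le q}\|\phi_{t,j}\|^2=F/(1+F)$.

For $j>q$, we have $S_{t,j}=S_{s,j}$. Moreover, $F_{t,j}=F_{s,j}+F$ for all $j\ge q$. Thus, for $j>q$, the vector $\phi_{t,j}$ equals $\phi_{s,j}$ times a number in $[1/(1+F),1]$. It follows that

$$
\|\Phi_t-\Phi_s\|_F^2\le\frac F{1+F}+\Big(\frac F{1+F}\Big)^2\le2\min\{F,1\}.
$$

By (6),

$$
X_t-X_s=-\frac rh\big(M_t(Z_t-Z_s)+(\Phi_t-\Phi_s)W_s\big).
$$

Since $\|W_s\|\le h$, inequality (9) yields

$$
\mathbb E\chi_t\|X_t-X_s\|^2\le\frac{r^2}{h^2}(8\mathcal E+4\mathcal E).
$$

For $s\le i\le t$, we have $\chi_t\le\chi_i$, and so $\mathbb E\chi_t\|X_t-X_i\|^2\le48r^2\mathcal E/h^2$. Using (4) and $G=2Hr$, we obtain

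$$
m^2\,\mathbb E\chi_t\|A_t-A_i\|^2\le12\theta^2\mathcal E+m^2\delta^2\,\mathbb E\chi_t. \tag{10}
$$

**Step 3: Correlation in the second half.** For $t\in J^-$, the feature $\phi_{t,q}$ is zero. For $t\in J^+$ with $t<\tau$,

$$
\phi_{t,q}=\frac{c_tS}h,\qquad S=\sum_{i\in J^-}g_i,\qquad \frac1{1+F_{t,q}}\le c_t\le1 .
$$

On this event, $\|S\|=\|Y_{s+m}-Y_s\|\le2h$ and $\|\sum_{i\in J^-}A_i\|\le mG\le h$. Hence $\sum_{i\in J^-}(g_i-A_i)$ has norm at most $3h$.

Apply the first inequality of (8), taking $P_i$ to be the identity on $J^-$ and zero elsewhere. Since

$$
S-mA_t=\sum_{i\in J^-}(g_i-A_i)+\sum_{i\in J^-}(A_i-A_t),
$$

this and (10) give

$$
\mathbb E\chi_t\|S-mA_t\|^2\le12\mu+24\theta^2\mathcal E+2m^2\delta^2\,\mathbb E\chi_t. \tag{11}
$$

Next, use $2\langle a,b\rangle\ge\|a\|^2-\|a-b\|^2$, together with $1-c_t\le\min\{F_{t,q},1\}$ and $m\|A_t\|\le\theta h$. We get

$$
2mh\langle A_t,\phi_{t,q}\rangle\ge m^2\|A_t\|^2-\theta^2h^2\min\{F_{t,q},1\}-\|S-mA_t\|^2 .
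$$

Multiply by $\chi_t$, take expectations, sum over $J^+$ and divide by $m$. By (9) and (11),

$$
m\lambda^+\le2hw+25\theta^2\mathcal E+12\mu+2m\delta^2u. \tag{12}
$$

**Step 4: The first half.** For $i\in J^-$,

$$
\chi_i\|A_i\|^2\le2\chi_{i+m}\|A_{i+m}\|^2+2\chi_{i+m}\|A_{i+m}-A_i\|^2+G^2(\chi_i-\chi_{i+m}).
$$

Since $\mathbb E(\chi_i-\chi_{i+m})\le\pi$, inequality (10) gives

$$
m\lambda^-\le2m\lambda^++24\theta^2\mathcal E+2m\delta^2u+\theta^2h^2\pi .
$$

Combining this with (12),

$$
m\lambda\le6hw+99\theta^2\mathcal E+36\mu+8m\delta^2u+\theta^2h^2\pi .
$$

Now $99\theta^2\mathcal E\le\mathcal E/8=m\lambda/2+3\mu/2$. Rearranging,

$$
m\lambda\le12hw+75\mu+16m\delta^2u+h^2\pi. \tag{13}
$$

**Step 5: Summing over windows.** By unbiasedness, $\sum_Jw=\mathbb EW_{\tau,q}\le\mathbb E\Psi$. By Lemma A.2, $\sum_J\mu\le2h^2+h\,\mathbb E\Psi$. Also $\sum_Ju=\mathbb E\tau$ and $\sum_J\pi\le1$. Hence (13) yields

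$$
m\Lambda_0\le151\,h\,(h+\mathbb E\Psi)+16m\delta^2\,\mathbb E\tau .
$$

Divide by $m$ and use $h/m<60G$. ∎

### A.4 Unbiased Compression under Mixed Noise

We use two standard facts. First, for independent centered vectors $U_k$ and independent random signs $\epsilon_k$, symmetrization and Jensen's inequality give

$$
\mathbb E\Big\|\sum_kU_k\Big\|^p\le2^p\,\mathbb E\Big\|\sum_k\epsilon_kU_k\Big\|^p
\le2^p\,\mathbb E\Big(\sum_k\|U_k\|^2\Big)^{p/2}\le2^p\sum_k\mathbb E\|U_k\|^p. \tag{14}
$$

Second, suppose $a_n\ge0$ and $\mathbb E[a_n\mid\mathcal G_n]\le b_n$, where $(b_n)$ is adapted to the filtration $(\mathcal G_n)$. Then

$$
\mathbb E\Big(\sum_{n\le T}a_n\Big)^{1/2}\le\sqrt2\;\mathbb E\Big(\sum_{n\le T}b_n\Big)^{1/2}. \tag{15}
$$

To see this, put $s_n=(\epsilon+\sum_{i\le n}b_i)^{1/2}$ with $\epsilon>0$. We have $\sum a_n\le s_T\sum a_n/s_n$, while $\mathbb E\sum a_n/s_n\le\mathbb E\sum b_n/s_n\le2\,\mathbb Es_T$. Apply Cauchy–Schwarz and let $\epsilon\downarrow0$.

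*Proof of Lemma 3.2.* Let bars denote averages over nodes, and let $e_n$ be the average quantization error. Then

$$
g^{(n)}=\big(A(X^{(n)})+\bar U_n^{\rm rel}\big)+\bar U_n^{\rm abs}+e_n .
$$

By the triangle inequality, we may bound the three contributions to $\mathcal V$ separately.

The first is at most $\sqrt{(1+\sigma_R/K)\Lambda}$, by independence and Jensen's inequality. By (14), the second is at most

$$
\Big(\sum_n\mathbb E\|\bar U_n^{\rm abs}\|^p\Big)^{1/p}\le\frac{2\sigma(KT)^{1/p}}K .
$$

For the third, let $\mathcal G_n$ contain the past and the oracle answers of round $n$. Apply (15) with $a_n=\|e_n\|^2$ and $b_n=\varepsilon_QK^{-2}\sum_k\|V_k^{(n)}\|^2$. The contribution is at most

$$
\frac{\sqrt{2\varepsilon_Q}}K\,\mathbb E\Big(\sum_{n,k}\|V_k^{(n)}\|^2\Big)^{1/2}
\le\frac{\sqrt{2\varepsilon_Q}}K\Big(\sqrt{K(1+\sigma_R)\Lambda}+\sigma(KT)^{1/p}\Big).
$$

Add the three bounds, using $\sqrt a+\sqrt{2b}\le\sqrt{3(a+b)}$ and $2+\sqrt{2\varepsilon_Q}\le\sqrt{6(1+\varepsilon_Q)}$. ∎

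### A.5 GAP Analysis

*Proof of Proposition 5.2.* Suppose $N\le T$ epochs are used in the first $T$ rounds. Write $h_e,\Psi^e,B^e$ for the values of $h,\Psi,B_\tau$ in epoch $e$, and put

$$
\Gamma=\sum_{e\le N}\Psi^e,\qquad v=\Big(\sum_{n\le T}\|g^{(n)}\|^2\Big)^{1/2}.
$$

Both are integrable, since they are at most a constant times $\sum_n\|g^{(n)}\|$. Also $\mathbb Ev=\mathcal V$.

The restart rule gives $\sum_eh_e\le2\Gamma$, and $\Psi^{e+1}>2\Psi^e$ whenever $e+1<N$. With the convention $\Psi^0=0$,

$$
\sum_e\sqrt{\Psi^e}\le(2+\sqrt2)\sqrt{\Psi^{N-1}}+\sqrt{\Psi^N}\le4\sqrt\Gamma .
$$

Moreover, $\sqrt{B^e}\le\min\{v,\Psi^e\}\le\sqrt{v\Psi^e}$. Summing Lemma A.1 over the epochs therefore gives

$$
\sum_n\langle g^{(n)},X^{(n)}-X_0\rangle\le r\Big(12\sqrt{v\Gamma}-\frac\Gamma4\Big)\le144\,rv. \tag{16}
$$

We also have $\|\sum_ng^{(n)}\|\le\Gamma$ and $\|X_0-x^\star\|\le r/8$. By monotonicity, unbiasedness and Cauchy–Schwarz,

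$$
0\le\mathbb E\sum_n\langle g^{(n)},X^{(n)}-x^\star\rangle\le r\Big(12\sqrt{\mathcal V\,\mathbb E\Gamma}-\frac{\mathbb E\Gamma}8\Big).
$$

Thus $\mathbb E\Gamma\le96^2\,\mathcal V$.

For each $e\le T$, apply Lemmas A.2 and A.3 conditionally on the start of epoch $e$, on the event that this epoch is used. Taking expectations and summing,

$$
\mathbb E\Big\|\sum_nA(X^{(n)})\Big\|\le9\,\mathbb E\Gamma,\qquad
\Lambda\le3\cdot10^4\,G\,\mathbb E\Gamma+16H^2\varrho^2T. \tag{17}
$$

Since $G=16HD$, this proves the bound on $\Lambda$.

Finally, monotonicity gives

$$
T\operatorname{Gap}_{\mathcal X}(\bar X_T)\le\sum_n\langle A(X^{(n)}),X^{(n)}-X_0\rangle+D\Big\|\sum_nA(X^{(n)})\Big\| .
$$

By unbiasedness, (16) and (17), its expectation is at most $144r\mathcal V+9D\,\mathbb E\Gamma\le CD\mathcal V$. ∎

*Proof of Theorem 5.1.* All queries lie in $\mathbb B(X_0,12D)$. The operator is bounded there, so the feedback is integrable and $\mathcal V<\infty$.

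For $x\in\mathcal X$, we have $\|A(x)\|\le L(2D)^\nu$ and $\|\bar X_T-x\|\le13D$. This proves the bound $26LD^{1+\nu}$, which settles the case $\kappa>T$.

Let $\kappa\le T$. As in the analysis of universal methods (Nesterov, 2015), we compare Hölder continuity with Lipschitz continuity at one scale. Condition (4) holds with

$$
\varrho=D\sqrt{\kappa/T},\qquad H=L\varrho^{\nu-1}.
$$

Write $\mathcal N=\sqrt{1+\varepsilon_Q}\,\sigma(KT)^{1/p}/K$. Since $\varrho^2T=\kappa D^2$, Lemma 3.2 and Proposition 5.2 give

$$
\mathcal V\le C\big(\sqrt{\kappa HD\,\mathcal V}+\kappa HD+\mathcal N\big).
$$

By Young's inequality, $\mathcal V\le C(\kappa HD+\mathcal N)$. Substitute this into the gap bound of Proposition 5.2, and use

$$
\frac{\kappa HD^2}T=LD^{1+\nu}\Big(\frac\kappa T\Big)^{\frac{1+\nu}2}. \qquad\blacksquare
$$

*Proof of Corollary 5.4.* Local averaging replaces $\sigma_R$ by $\sigma_R/b$. By (14), it replaces $\sigma$ by at most $2\sigma b^{1/p-1}$. The average of the $b$ quantizations has variance parameter $\varepsilon_Q/b\le1$. The new value of $\kappa$ is therefore at most $2+2\sigma_R/(bK)$. Apply Theorem 5.1 with $\lfloor T/b\rfloor\ge T/(2b)$ rounds. ∎

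## Appendix B Proofs of the Lower Bounds

### B.1 Proof of Theorem 5.5

Use the quantizer that returns $(1+\varepsilon_Q)v$ with probability $1/(1+\varepsilon_Q)$ and zero otherwise. It satisfies Assumption 3.1. We construct one family of instances for each term.

**Relative noise.** Let the oracle return $(1+\sigma_R)A(x)$ with probability $1/(1+\sigma_R)$ and zero otherwise. A message survives both erasures with probability $\alpha=1/((1+\sigma_R)(1+\varepsilon_Q))$. Call a round *live* if some message survives. This has probability at most $\min\{1,K\alpha\}\le2/\kappa$.

Put $N=\lfloor4T/\kappa\rfloor+2$. By Markov's inequality, there are at most $N-2$ live rounds with probability at least $1/2$. Condition on any such erasure pattern.

We use a hidden version of the shift operator familiar from fixed-point lower bounds (Park and Ryu, 2022). Split the coordinates into $N$ blocks of size $d'$. Independently choose $v_i$ uniformly from the signed standard basis vectors of block $i$. Let $\Pi$ be the projection onto $\mathcal X$, and set

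$$
a=\frac D{2\sqrt N},\qquad \epsilon=\frac a{2N},\qquad
A(x)=\frac L2\Big(x-av_1-\sum_{i=1}^{N-1}\big(\langle v_i,\Pi x\rangle-\epsilon\big)_+v_{i+1}\Big).
$$

The map subtracted from $x$ is nonexpansive, so $A$ is $1/L$-co-coercive. In particular, it is monotone and $L$-Lipschitz. It vanishes at

$$
x^\star=\sum_ia_iv_i,\qquad a_i=a-(i-1)\epsilon\in[a/2,a],
$$

and $\|x^\star\|\le D/2$.

Consider a simulated run in which the $n$-th live round is answered with the sum defining $A$ restricted to $i<n$. By induction, the queries in that round are independent of $v_n,\dots,v_N$. For each such query $x$ and each $i\ge n$, Chebyshev's inequality gives

$$
\mathbb P\big(\langle v_i,\Pi x\rangle>\epsilon\big)\le\frac{D^2}{\epsilon^2d'} .
$$

Choose $d'\ge4KN^2D^2/\epsilon^2$. By a union bound, the simulated and true runs agree with probability at least $3/4$.

The simulated output is independent of the symmetric vector $v_N$. Consequently, the true output satisfies $\langle v_N,\hat X\rangle\le0$ with conditional probability at least $1/4$. On this event, test the gap at $y=x^\star-\frac12a_Nv_N\in\mathcal X$. Since $A(y)=-\frac L4a_Nv_N$,

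$$
\operatorname{Gap}_{\mathcal X}(\hat X)\ge\frac{La_N^2}8\ge\frac{LD^2}{128N}.
$$

The gap is always nonnegative. Averaging over the erasures and the vectors $v_i$, some fixed operator gives expected gap at least

$$
\frac{LD^2}{1024N}\ge cLD^2\min\{1,\kappa/T\}.
$$

**Absolute noise.** Assume $\sigma>0$, fix a unit vector $e$, and let

$$
A_\pm(x)=\gamma\Big(x\mp\frac D2e\Big),\qquad
\gamma=\min\Big\{L,\ \frac{\sigma\sqrt{1+\varepsilon_Q}}{D\sqrt{KT}}\Big\}.
$$

Both operators are $1/L$-co-coercive. The oracle adds Gaussian noise of variance $\sigma^2$ in direction $e$.

Each message that survives quantization contributes $\gamma^2D^2/(2\sigma^2)$ to the Kullback–Leibler divergence between the two transcripts. By the chain rule, the total is at most

$$
\frac{KT\gamma^2D^2}{2\sigma^2(1+\varepsilon_Q)}\le\frac12 .
$$

Pinsker's inequality bounds the total variation distance by $1/2$. Thus, for one of the two signs, $\pm\langle e,\hat X\rangle\le0$ has probability at least $1/4$ under $A_\pm$. On this event, the test point $\pm De/4$ gives a gap of at least $\gamma D^2/16$. The expected gap is therefore at least $\gamma D^2/64$.

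Taking the larger of the two lower bounds proves the theorem. ∎

### B.2 Proof of Proposition 5.6

Suppose such a method and function exist. Let $v=1/\sqrt T$ and define

$$
A_z(x)=\max\{-v,\min\{v,x-z\}\}.
$$

This operator is $1$-co-coercive, vanishes at $z$, and satisfies $|A_z(0)|\le1$.

Fix $z\ge4$. Run the method on the exact oracle for $A_z$, and take $D=2z$. If $\hat X\le z/2$, the test point $3z/4$ gives a gap of at least $vz/4$. Hence, for all sufficiently large $T$,

$$
\mathbb P(\hat X\le z/2)\le\frac{4f(2z)}{z\sqrt T}\le\frac12 .
$$

Now consider $A_0$ with $D=1$. Let its oracle return $A_z(x)$ with probability $1-1/(2T)$, and $A_z(x)+2T(A_0(x)-A_z(x))$ otherwise. This oracle is unbiased for $A_0$ and has variance at most $2T(2v)^2=8$.

With probability at least $1/2$, all $T$ calls take the first branch. Conditionally on this event, the output has the same law as in the exact run on $A_z$. Thus $\hat X>z/2$ with probability at least $1/4$. The test point $1$ then gives

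$$
\frac{f(1)}{\sqrt T}\ge\mathbb E\operatorname{Gap}_{[-1,1]}(\hat X)\ge\frac{z/2-1}{4\sqrt T}.
$$

Since $z$ can be arbitrarily large, this contradicts the finiteness of $f(1)$. ∎
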